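# The Semantical Embedding of a Dyadic Deontic Logic in HOL Shortens Proofs Unless PSPACE = EXPTIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** The embedding of Carmo and Jones's dyadic deontic logic in classical higher-order logic (HOL) is studied as a proof system. Unless PSPACE = EXPTIME, it has superpolynomial speed-up over every Hilbert system and every labelled sequent calculus given by finitely many sound schematic rules. The Hilbert systems may use abbreviations and substitution, and the sequent calculi may use cut. The bound is proved for stronger calculi, which have finitely many monadic second-order operators and all quantified Boolean tautologies. For these calculi the assumption is also necessary.

A second result needs no complexity assumption. If HOL has a type of natural numbers, then translating its proofs of length $\ell$ into such a Hilbert system, or into a first-order calculus, requires time $2^{\ell^{\varepsilon}}$ in the worst case, for some $\varepsilon>0$.

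## 1 Introduction

A dyadic deontic logic describes what ought to hold under a given condition. The system of Carmo and Jones [6], here called DDL, combines conditional obligation with operators for what is actually, potentially and universally necessary. Benzmüller, Farjami and Parent [2] embedded it in HOL, so that higher-order provers can take the place of a dedicated calculus. Their faithfulness theorem says which formulas become provable. It leaves open whether the embedding is only a convenience, or whether it offers short proofs that no dedicated modal calculus can match.

This article proves two results on that question.

The first concerns the existence of short proofs. We give valid formulas with HOL proofs of polynomial length. Unless PSPACE = EXPTIME, they have no proofs of polynomial size in any *monadic calculus*. Such a calculus may use finitely many operators definable in monadic second-order logic, as well as abbreviations, substitution, eigenvariables and all quantified Boolean tautologies. Monadic calculi simulate the extended and substitution Frege systems, and labelled sequent calculi with cut. Conversely, if PSPACE = EXPTIME, then one monadic calculus has short proofs of all valid formulas. In fact the worst-case cost of replacing HOL by a monadic calculus is, up to polynomials, the space needed to simulate exponential time (Theorem 1).

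The second result concerns the construction of proofs. Suppose that HOL has a type of natural numbers, as Isabelle/HOL does. Then, with no complexity assumption, its proofs cannot be translated in subexponential time into any efficiently checkable calculus whose soundness it proves (Theorem 2).

Higher-order speed-up for arithmetical and first-order theorems goes back to Gödel [11] and Boolos [3]. For modal logics, the performance of embeddings has been studied experimentally [22]. Hrubeš [12] proved exponential lower bounds for modal extended Frege systems. Jeřábek separated these from substitution Frege systems, unconditionally for transitive logics of unbounded branching [13], and under PSPACE ≠ NP for the basic logics of bounded branching [14]. Here the substitution Frege system is on the weaker side of the separation. We know of no earlier speed-up over it for a standard modal logic in EXPTIME. The hardness of validity does not by itself give one, since it affects HOL proofs too.

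Our lower bound extracts a valid disjunct from a proof, as in [5,14]. The extraction combines the games of Pudlák and Buss [21], Krajíček's use of two-party protocols [16], and the composition theorem for disjoint unions [17]. Theorem 2 adapts the diagonal argument showing that languages hard for exponential time have no p-optimal proof system (see Messner [18]).

Section 2 recalls DDL, and Section 3 defines the proof systems. Section 4 compares them. Section 5 lists open questions.

## 2 The Logic DDL and Its Models

Formulas are built from atoms and $\bot$ with $\neg$, $\vee$, the necessity operators $\Box,\Box_a,\Box_p$, and the deontic operators $\bigcirc(\cdot/\cdot),\bigcirc_a,\bigcirc_p$. Other Boolean connectives and the diamonds are abbreviations.

A *model* $\langle S,av,pv,ob,V\rangle$ has a nonempty set $S$ of worlds and a valuation $V$. It assigns to each world $s$ sets with $\emptyset\ne av(s)\subseteq pv(s)\subseteq S$ and $s\in pv(s)$. The function $ob:\mathcal P(S)\to\mathcal P(\mathcal P(S))$ satisfies the following, for all $X,Y,Z\subseteq S$.

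- (ob1) $\emptyset\notin ob(X)$.
- (ob2) If $Y\cap X=Z\cap X$, then $Y\in ob(X)$ iff $Z\in ob(X)$.
- (ob3) If $\emptyset\ne\beta\subseteq ob(X)$ and $X\cap\bigcap\beta\ne\emptyset$, then $\bigcap\beta\in ob(X)$.
- (ob4) If $Y\subseteq X\subseteq Z$ and $Y\in ob(X)$, then $(Z\setminus X)\cup Y\in ob(Z)$.
- (ob5) If $Y\subseteq X$, $Z\in ob(X)$ and $Y\cap Z\ne\emptyset$, then $Z\in ob(Y)$.

Write $V(\varphi)$ for the set of worlds where $\varphi$ is true. At a world $s$:

- $\Box$, $\Box_a$ and $\Box_p$ quantify over $S$, $av(s)$ and $pv(s)$, respectively;
- $\bigcirc(\psi/\varphi)$ is true iff $V(\psi)\in ob(V(\varphi))$;
- $\bigcirc_a\psi$ is true iff $V(\psi)\in ob(av(s))$ and $av(s)\not\subseteq V(\psi)$, and likewise for $\bigcirc_p$ with $pv$.

A formula is *valid* if it is true at all worlds of all models. It is *alethic* if it has no deontic operator, and *local* if it has no modal operator other than $\Box_a$. A model is *plain* if $pv(s)=S$ and $ob(X)=\emptyset$ for all $s$ and $X$. Any serial relation $av$ and any valuation determine a plain model.

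One direction of Theorem 1 needs a description of $ob$. The next lemma reduces it to a set of ideal worlds, in the manner of Anderson [1]. Kjos-Hanssen [15] gives a related classification of finite models under a stronger form of (ob3).

**Lemma 1.** *In every model, either $ob(X)=\emptyset$ for all $X$, or, with $I=\bigcap ob(S)$,*
$$ob(X)=\{Y\subseteq S: X\cap Y\ne\emptyset\text{ and }X\cap I\subseteq Y\}\quad\text{for all }X.\tag{1}$$
*Conversely, (1) satisfies (ob1)–(ob5) for every $I\subseteq S$.*

*Proof.* Put $F(X)=\{X\setminus Y:Y\in ob(X)\}$ and $F=F(S)$. By (ob2), $Y\in ob(X)$ iff $X\setminus Y\in F(X)$. With (ob1), this shows that the members of $F(X)$ are proper subsets of $X$. Condition (ob4) gives $F(X)\subseteq F$. Condition (ob5) gives $B\cap X\in F(X)$ whenever $B\in F$ and $X\not\subseteq B$. Hence
$$F(X)=\{B\in F:B\subsetneq X\}.$$

If $F=\emptyset$, the first alternative holds. Otherwise let $B'\subseteq B\in F$. Taking $X=B'\cup(S\setminus B)$ gives $B'=B\cap X\in F$. So $F$ contains $\emptyset$ and all singletons from $S\setminus I$. By (ob3), applied to their complements, $F$ contains every proper subset of $S$ disjoint from $I$. By the definition of $I$, it contains nothing else. This proves (1). The converse is a direct check. ∎

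## 3 Proofs in HOL and in Modal Calculi

### 3.1 The Embedding as a Proof System

HOL is Church's simple type theory, with types $o$ for truth values and $i$ for worlds. The embedding [2] maps a formula $\varphi$ to a term $\lfloor\varphi\rfloor$ of type $i\to o$. Atoms become constants, and each connective becomes the $\lambda$-term stating its truth condition. In particular, $\bot$ becomes $\lambda u.\bot$, and
$$\begin{aligned}
\neg&\mapsto\lambda A\,u.\,\neg Au, &\vee&\mapsto\lambda A\,B\,u.\,Au\vee Bu,\\
\Box&\mapsto\lambda A\,u.\,\forall v\,Av, &\Box_a&\mapsto\lambda A\,u.\,\forall v\,(av\,u\,v\to Av).
\end{aligned}$$

Let AX be the HOL axioms expressing the conditions on $av$, $pv$ and $ob$. The faithfulness theorem [2, Theorem 1] states that $\varphi$ is valid iff $\forall u\,\lfloor\varphi\rfloor u$ holds in every Henkin model of AX.

Fix a usual Hilbert-style or natural deduction calculus for HOL, sound and complete for Henkin models. Derivations are sequences of lines, so lemmas can be reused. Each $\beta$-conversion is a separate step. An *HOL proof of $\varphi$* is a derivation of $\forall u\,\lfloor\varphi\rfloor u$ from AX. Its *length* is its number of symbols, which is at least the length of $\varphi$.

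### 3.2 Monadic Calculi

A *monadic formula* is built from $av\,u\,v$, $pv\,u\,v$, $u=v$, $Xu$ and $ob\,X\,Y$, using Boolean connectives and quantifiers over worlds and sets of worlds. Set variables range over all subsets of a model.

Each monadic formula $\Phi(u,X_1,\dots,X_r)$ defines a connective. The formula $[\Phi](\varphi_1,\dots,\varphi_r)$ is true at $s$ iff $\Phi(s,V(\varphi_1),\dots,V(\varphi_r))$ holds. The six modal operators of DDL are of this kind. So are converse modalities, transitive closures and the statement that a formula holds at exactly one world.

Each quantified Boolean formula $Q(q_1,\dots,q_r)$ defines a truth-functional connective $[Q]$. A *tautology* is a valid formula whose connectives are all truth-functional.

**Definition 1.** The language of the *monadic calculus* $\mathsf M_k$ has $\bot,\neg,\vee$, all connectives $[Q]$, and the finitely many connectives $[\Phi]$ of length and arity at most $k$. We always take $k$ large enough to include the operators of DDL. The axioms and rules are:

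- (A1) all substitution instances of tautologies;
- (A2) all substitution instances of valid formulas that have at most $k$ symbols and no connective $[Q]$;
- (MP) from $\alpha$ and $\alpha\to\beta$ infer $\beta$;
- (Nec) from $\alpha$ infer $\Box\alpha$;
- (Sub) from $\alpha$ infer any substitution instance of $\alpha$;
- (Gen) from $\alpha\vee[\Phi](p,\bar\psi)$ infer $\alpha\vee[\forall X_1\Phi](\bar\psi)$, if the atom $p$ does not occur in $\alpha,\bar\psi$.

The *size* of a proof is its number of lines plus its number of distinct subformulas. A subformula with main connective $[Q]$ is weighted by the length and arity of $Q$.

Since repeated subformulas count once, abbreviations are built into this measure. Each $\mathsf M_k$ is sound. Its proofs, stored as graphs, can be checked in polynomial space: (A2) is a finite list of schemata, and (A1) is checked by running through all truth assignments.

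Two familiar kinds of calculi are covered.

A *Hilbert system* is a finite set of schematic rules, possibly without premises, in the language of DDL. Every instance with valid premises must have a valid conclusion. Allowing abbreviations gives the extended Frege systems, and allowing (Sub) gives the substitution Frege systems [9,13]. We allow both.

A *labelled calculus* has finitely many kinds of labelled formulas. Each is obtained by filling the free variables of a fixed monadic formula with DDL formulas and with labels for worlds or sets of worlds. Examples are $u{:}\varphi$, $av\,u\,v$ and $ob\,X\,Y$. A sequent is read as a disjunction of labelled formulas and their negations. Besides cut, weakening, exchange and contraction, there are finitely many rules
$$\frac{\Gamma,\Delta_1\quad\cdots\quad\Gamma,\Delta_r}{\Gamma,\Delta_0}\qquad(r\ge0).$$
Here $\Gamma$ is arbitrary, the $\Delta_j$ are fixed schematic lists, and certain labels $\bar y$ may not occur in the conclusion. We require that $\forall\bar y\,\bigwedge_{j\geq1}\bigvee\Delta_j$ imply $\bigvee\Delta_0$ in all models. A proof of $\varphi$ ends in $u{:}\varphi$.

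**Lemma 2.** *For every Hilbert system and every labelled calculus there is $k$ such that its proofs can be converted to $\mathsf M_k$-proofs with polynomial increase in size.*

*Proof. Hilbert systems.* Consider a rule with conclusion $\varphi$, and let $\theta$ be the conjunction of its premises. If the rule is ever used, some substitution $\sigma_0$ makes $\theta$ valid. Take the usual discriminator substitution (cf. [4]),
$$\sigma(p)=(\Box\theta\wedge p)\vee(\neg\Box\theta\wedge\sigma_0(p)).$$
It acts as the identity in models of $\Box\theta$, and as $\sigma_0$ in all other models. So $\theta\sigma$ is valid, hence $\varphi\sigma$ is valid, and hence so is $\Box\theta\to\varphi$. For large $k$ this is an axiom (A2). The rule follows with (A1), (MP) and (Nec).

*Labelled calculi.* Replace labels by fresh atoms, representing worlds by singletons. Each labelled formula becomes an application of a connective $[\Phi]$. Translate a sequent as its disjunction, adding the disjunct "$u$ is not a singleton" for each world label $u$ in it. Weakening, exchange and contraction follow from (A1) and (MP).

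For any other inference, including cut, let $\alpha$ translate the conclusion. Let $\bar z$ list the boundedly many labels that occur only in the premises. The premises tautologically imply $\alpha\vee\delta$, where $\delta$ says: if the world labels in $\bar z$ are singletons, then $\bigwedge_{j\ge1}\bigvee\Delta_j$.

For large $k$, (A2) lets us rewrite $\delta$ as a single connective applied to labels and formulas. Apply (Gen) to each member of $\bar z$. The soundness condition of the rule, used as an axiom (A2), now yields $\alpha$. At the end of the proof, (Gen) and (A2) turn the translation of $u{:}\varphi$ into $\varphi$. ∎

## 4 Comparing the Embedding with Modal Calculi

### 4.1 Formulas with Short HOL Proofs

Consider games whose positions are $n$-bit numbers. Two lists $\bar f^0,\bar f^1$, each of $n$ propositional formulas in $x_1,\dots,x_n$, describe the moves. Move $e$ leads from $c$ to $\bar f^e(c)$, and it is *legal* if $c<\bar f^e(c)$. A position is *winning* if some legal move leads to a position that is not winning. This is well defined, since legal moves increase the position.

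Fix a language $L\in\mathrm{EXPTIME}$. From a word $w$ one can compute in polynomial time such a game and a position $c_w$, with
$$w\in L\iff c_w\text{ is winning}.$$
To see this, take an alternating polynomial-space machine for $L$ [8] whose computations all halt. We may assume that it starts in an existential state, alternates strictly, has two moves at each nonhalting configuration, and accepts at a halting configuration iff that configuration is universal. A position consists of a step counter, in the high bits, and a configuration. A move advances both, and leaves halting positions unchanged. Every bit of the result is given by a formula of polynomial size.

We describe the game by modal formulas, in the style of Fischer and Ladner [10]. For lists of formulas put
$$\bar\alpha<_0\bar\beta:=\bot,\qquad \bar\alpha<_j\bar\beta:=(\neg\alpha_j\wedge\beta_j)\vee\big((\alpha_j\leftrightarrow\beta_j)\wedge\bar\alpha<_{j-1}\bar\beta\big).$$
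The atoms $\bar x$ hold a position, and an atom $b$ claims that it is winning. An atom $y$ tags the moves, with $y^1=y$ and $y^0=\neg y$. Let $\mathit{start}$ be the conjunction of literals describing $c_w$. Define
$$\begin{aligned}
\mathit{legal}_e&:=\bar x<_n\bar f^e,\\
\mathit{pass}_e(\alpha,\beta)&:=(\alpha\to\Box_a(y^e\to\beta))\wedge(\neg\alpha\to\Box_a(y^e\to\neg\beta)),\\
\mathit{Go}_e&:=\mathit{legal}_e\wedge\Diamond_a y^e\wedge\mathit{pass}_e(\neg b,b)\wedge\textstyle\bigwedge_{j}\mathit{pass}_e(f^e_j,x_j),\\
\mathit{Play}&:=(b\to\mathit{Go}_0\vee\mathit{Go}_1)\wedge\big(\neg b\to\textstyle\bigwedge_{e}(\mathit{legal}_e\to\mathit{Go}_e)\big),\\
G_w&:=\neg\big(\Box\mathit{Play}\wedge\Diamond(\mathit{start}\wedge\neg b)\wedge\Diamond(\mathit{start}\wedge b)\big).
\end{aligned}$$
Thus $\mathit{Go}_e$ provides an $av$-successor that holds the position after the legal move $e$ and has the opposite value of $b$.

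**Lemma 3.** *The formula $\Box\mathit{Play}\wedge\Diamond(\mathit{start}\wedge b)$ is satisfiable iff $w\in L$. The formula $\Box\mathit{Play}\wedge\Diamond(\mathit{start}\wedge\neg b)$ is satisfiable iff $w\notin L$.*

*Proof.* In a model of $\Box\mathit{Play}$, a world satisfies $b$ iff its position is winning. This follows by downward induction on the position. From a $b$-world some legal move leads to a $\neg b$-world, and from a $\neg b$-world every legal move leads to a $b$-world.

Conversely, take the plain model on $\{0,1\}^n\times\{0,1\}$ with
$$av(c,e)=\{(\bar f^0(c),0),(\bar f^1(c),1)\}.$$
At $(c,e)$, let $\bar x=c$ and $y=e$, and let $b$ hold iff $c$ is winning. Every position occurs, and $\mathit{Play}$ holds everywhere. ∎

**Lemma 4.** *An HOL proof of $G_w$ can be constructed from $w$ in polynomial time. It does not use AX.*

*Proof.* Each $\lambda$-term displayed in Section 3.1 uses each formula argument once. So the embedded formula unfolds to its first-order reading in polynomially many steps of polynomial length.

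Write $\bar x(u)$ for the list $x_1u,\dots,x_nu$, and $u\prec_j v$ for $\bar x(u)<_j\bar x(v)$. For $j=0,\dots,n$ we derive
$$\mathrm{Max}_j:\quad\forall X\,\Big(\exists u\,Xu\to\exists u\,\big(Xu\wedge\forall v\,(Xv\to\neg\,u\prec_j v)\big)\Big).$$
The case $j=0$ is trivial. For the step, if some member of $X$ satisfies $x_j$, instantiate $\mathrm{Max}_{j-1}$ with $\lambda u.\,Xu\wedge x_ju$. Otherwise instantiate it with $X$. In both cases the element obtained is $\prec_j$-maximal in $X$. Each step takes a bounded number of inferences.

Now assume the three conjuncts negated in $G_w$. Apply $\mathrm{Max}_n$ to
$$X:=\lambda u.\ bu\wedge\exists v\,\big(\neg bv\wedge\textstyle\bigwedge_j(x_ju\leftrightarrow x_jv)\big).\tag{2}$$
The two $\mathit{start}$-worlds show that $X$ is nonempty. Let $u$ be maximal in $X$, with witness $v$.

By $\mathit{Play}$, some $\mathit{Go}_e$ holds at $u$. The worlds $u$ and $v$ agree on $\bar x$. One equivalence per subformula shows that they agree on $\bar f^e$ and on $\mathit{legal}_e$. Hence $\mathit{Go}_e$ also holds at $v$.

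We obtain successors $u'$ of $u$ and $v'$ of $v$ with $\neg bu'$ and $bv'$, both holding the position $\bar f^e(\bar x(u))$. Therefore $Xv'$. But $\mathit{legal}_e$ at $u$ gives $u\prec_n v'$, which contradicts maximality.

This last argument has a bounded number of quantifier steps, apart from polynomially many instantiations and propositional steps that handle the individual bits and subformulas. ∎

The predicate (2) compares $n$ properties of two worlds that need not be connected. The next subsection shows what it costs to do without such comparisons.

### 4.2 From Monadic Proofs to Space Bounds

In plain models, $pv\,u\,v$ is always true and $ob\,X\,Y$ is always false. Monadic formulas then become ordinary monadic second-order formulas about $av$. In this subsection a *structure* is a nonempty set with a serial relation $av$ and an interpretation of some set variables. In a disjoint union, each variable denotes the union of its two interpretations.

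We use the composition theorem for disjoint unions (see [17]) in the following form.

> For every monadic second-order formula $\Theta(\bar X)$ there are finitely many such formulas $T_1(\bar X),\dots,T_m(\bar X)$, called its *types*, with two properties. Every structure satisfies exactly one type. The truth value of $\Theta$ in a disjoint union $A_0\sqcup A_1$ depends only on the types of $A_0$ and $A_1$.

**Lemma 5.** *Fix $k$. Given local formulas $\theta,\alpha_0,\alpha_1$ and an $\mathsf M_k$-proof of*
$$\neg(\Box\theta\wedge\Diamond\alpha_0\wedge\Diamond\alpha_1),\tag{3}$$
*one can compute, in space polynomial in the size of the proof, an index $j$ such that $\Box\theta\wedge\Diamond\alpha_j$ is unsatisfiable.*

*Proof.* A deterministic referee questions two players, 0 and 1, in turn and in public. Player $j$ claims to have a model of $\Box\theta\wedge\Diamond\alpha_j$. The referee introduces set variables, called *names*, and the players assert formulas about them. We design the referee to have two properties:

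(a) Within polynomial time he accuses one player, whose assertions are jointly unsatisfiable.

(b) If $\Box\theta\wedge\Diamond\alpha_j$ is satisfiable, player $j$ can keep her assertions satisfiable, whatever her opponent does.

These suffice. The game has polynomial length and perfect information, so polynomial space is enough to decide whether player 1 can force the accusation of player 0. If she can, return 0. Otherwise return 1. By (a) and (b), the answer is correct.

*Established statements.* A pair of formulas $(\Theta_0,\Theta_1)$ *forces* $\Theta$ if $A_0\models\Theta_0$ and $A_1\models\Theta_1$ always imply $A_0\sqcup A_1\models\Theta$. A statement is *established* if the players have asserted a pair that forces it.

Suppose that some established statements are jointly unsatisfiable. Then the corresponding assertions of one player are jointly unsatisfiable. Otherwise the disjoint union of two structures satisfying these assertions would satisfy all the statements.

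We call this situation a *clash*. Every clash below involves a bounded number of statements and assertions, drawn from a stock that is finite up to renaming. The bound and the stock depend only on $k$. So the referee can find a player to accuse in a fixed finite table. He does so as soon as a clash occurs.

*Operations.* The referee has three operations.

1. *Ask about a name $Y$.* Each player asserts $\forall u\,Yu$ or its negation. In the second case we say that she *denies* $Y$. If nobody denies $Y$, then $\forall u\,Yu$ is established. Otherwise its negation is established.

2. *Define a name pointwise.* For a truth-functional connective $Q$ and names $\bar N$, the referee introduces a new name $Y$. Both players must assert $\forall u\,(Yu\leftrightarrow Q(N_1u,\dots,N_ru))$. This establishes the same statement.

3. *Search for $Y$ with $\Theta(Y,\bar N)$.* For each type $T$ of $\Theta$, each player asserts $\exists Y\,T$ or its negation. We regard her answers as one conjunction. Suppose that player 0 has affirmed a type $T$, player 1 has affirmed a type $T'$, and $(T,T')$ forces $\Theta$. Then the referee introduces a new name $Y$ and has them assert $T(Y,\bar N)$ and $T'(Y,\bar N)$, respectively. This establishes $\Theta(Y,\bar N)$. If there is no such pair, the composition theorem shows that their answers establish $\neg\exists Y\,\Theta(Y,\bar N)$.

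A player whose assertions hold in some structure can preserve this under all three operations. She answers truthfully and interprets each new name by a suitable subset.

*Namings.* A *naming* of a formula assigns a name to each of its subformulas, subject to two conditions. For a truth-functional compound, both players have asserted the pointwise definition of its name. For a subformula $[\Phi](\bar\psi)$ with name $Y$ and argument names $\bar N$, the definition $\forall u\,(Yu\leftrightarrow\Phi(u,\bar N))$ is established.

The referee can extend a naming to further formulas, working from the atoms upwards. New atoms get new names, and compounds are handled by operations 2 and 3. If a search for a definition fails, it establishes an unsatisfiable statement, which is a clash.

*Opening.* The referee gives new names to the subformulas of $\theta,\alpha_0,\alpha_1$, and both players must assert their definitions. Since these formulas are local, the definitions are preserved by disjoint unions, and so they are established. Both players must also assert that the name of $\theta$ contains every world. Player $j$ must assert that the name of $\alpha_j$ is nonempty. A player with a model of $\Box\theta\wedge\Diamond\alpha_j$ can do all this truthfully. The rest of the game uses only the three operations, so (b) holds.

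The referee extends the naming to (3) and asks about its name. If nobody denies it, this clashes with the statements about $\theta,\alpha_0,\alpha_1$ and the boundedly many definitions above them.

*Descent.* The referee now moves backwards through the proof. At each stage he has a naming of the current line, and some player has denied the name of that line. There are six cases.

(A1): The player who denied the line has asserted the pointwise definitions along the underlying tautology. Her assertions are unsatisfiable, and the referee accuses her.

(A2): The line is an instance of a valid formula with at most $k$ symbols. That formula is valid in plain models. Hence the denial clashes with the at most $k$ definitions along it.

(MP): The line is $\beta$. The referee extends the naming to $\alpha\to\beta$ and asks about the names of both premises. If neither is denied, there is a clash. Otherwise he moves to a denied premise.

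(Nec): The line is $\Box\alpha$. He asks about the name of $\alpha$. Either there is a clash, or he moves to $\alpha$.

(Sub): The line is $\alpha\sigma$. He gives each subformula $\psi$ of $\alpha$ the name of $\psi\sigma$. This is a naming of $\alpha$, and the name of $\alpha$ has been denied.

(Gen): The line is $\alpha\vee[\forall X_1\Phi](\bar\psi)$. Let $A$ name $\alpha$, and let $\bar N$ name $\bar\psi$. He searches for $P$ with
$$\exists u\,(\neg Au\wedge\neg\Phi(u,P,\bar N)).$$
Failure clashes with the denial and the two top definitions. On success he gives $p$ the name $P$. This is allowed because $p$ does not occur in the current line. He extends the naming to the premise and asks about its name. Either there is a clash, or he moves to the premise.

Each stage takes polynomial time, and either ends in an accusation or reaches an earlier line. This proves (a). ∎

### 4.3 From Space Bounds to Monadic Proofs

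Let $g$ be a nondecreasing function with $g(n)\ge n$. Call a function *$g$-bounded* if, for some constant $c$, it is at most $g(n^c)^c$ for all $n\ge2$. For $g(n)=n$, this means polynomially bounded.

**Lemma 6.** *There is $k$ with the following property. If every language in EXPTIME is decidable in $g$-bounded space, then the valid DDL formulas of length $n$ have $\mathsf M_k$-proofs of $g$-bounded size.*

*Proof.* The construction uses finitely many valid schemata and one additional monadic connective. Choose $k$ large enough to include them. Let $\varphi$ be valid.

*Step 1: removing the deontic operators.* Put $\nu:=\bigcirc(\top/\top)$. Let $\iota$ be the nullary connective saying that the current world belongs to every member of $ob(S)$. By Lemma 1, the following are valid, for $*\in\{a,p\}$:
$$\begin{aligned}
\bigcirc(\psi/\chi)&\leftrightarrow\Box\nu\wedge\Diamond(\chi\wedge\psi)\wedge\Box(\iota\wedge\chi\to\psi),\\
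\bigcirc_*\psi&\leftrightarrow\Box\nu\wedge\Diamond_*\psi\wedge\Diamond_*\neg\psi\wedge\Box_*(\iota\to\psi).
\end{aligned}$$
Rewrite $\varphi$ with these equivalences, putting fresh atoms in place of $\nu$ and $\iota$. The resulting alethic formula $\varphi'$ has $O(|\varphi|)$ distinct subformulas.

It is valid. Given a countermodel, redefine $ob$ by (1) from the atom for $\iota$ if the atom for $\nu$ holds everywhere, and make $ob$ empty otherwise. This would give a countermodel to $\varphi$.

From $\varphi'$ we derive $\varphi$ by (Sub) and a bounded number of steps per subformula. So it remains to prove $\varphi'$.

*Step 2: elimination.* We use Pratt's method [19]. Order the three boxes by $\Box_a\le\Box_p\le\Box$, and let $\Box_*,\Box_\bullet$ range over them. Let $\Sigma$ consist of the subformulas of $\varphi'$ and of $\Box_a\bot$, and put $m=|\Sigma|$.

A set $t\subseteq\Sigma$ is *coherent* if it respects $\bot,\neg,\vee$, omits $\Box_a\bot$, and contains $\chi$ whenever it contains $\Box_p\chi$ or $\Box\chi$. For $\delta=\Box_*\chi\in\Sigma$, a set $t'\subseteq\Sigma$ is a *$\delta$-candidate* for $t$ if:

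- $\chi\notin t'$;
- $t'$ and $t$ contain the same formulas of the form $\Box\xi$;
- $\xi\in t'$ whenever $\Box_\bullet\xi\in t$ and $\Box_\bullet\ge\Box_*$.

Start with all subsets of $\Sigma$ and delete the incoherent ones. Then repeatedly delete a set $t$ for which some box formula $\delta\in\Sigma\setminus t$ has no remaining candidate. Make the deletions one at a time, by a fixed rule. Number the deleted sets in decreasing order, ending with 1. Let $h(t)$ be this number, and put $h(t)=0$ for the survivors. Then $h$ takes values with $m+1$ bits.

Every survivor $t_0$ contains $\varphi'$. To see this, take as worlds the survivors with the same $\Box$-formulas as $t_0$. Let the $\Box_*$-successors of $t$ be the worlds satisfying the third condition above. By coherence, the relation for $\Box$ is universal and the relation for $\Box_p$ is reflexive. The relation for $\Box_a$ is contained in that for $\Box_p$, and it is serial because $\Box_a\bot$ has a surviving candidate. With empty $ob$, this is a model. By induction, a member of $\Sigma$ is true at $t$ iff it belongs to $t$. Since $\varphi'$ is valid, $\varphi'\in t_0$.

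Let $\mathit{bad}_\delta(t,d)$ say that $\delta\notin t$ and that $h(t')>d$ for every $\delta$-candidate $t'$ for $t$. By construction,
$$t\text{ coherent and }h(t)>0\quad\Longrightarrow\quad\mathit{bad}_\delta(t,h(t))\text{ for some }\delta.\tag{4}$$

The bits of $h$ and the predicates $\mathit{bad}_\delta$ are computable in exponential time, uniformly in $\varphi$. By assumption they are computable in $g$-bounded space. A computation in space $\ell$, on inputs of length at most $\ell$, is described by a quantified Boolean formula of size polynomial in $\ell$, with the input bits as free variables [23]. Hence these functions are available as connectives $[Q]$ of $g$-bounded size.

*Step 3: rigid formulas.* Put $\mathrm{Rig}(\zeta):=\Box\zeta\vee\Box\neg\zeta$. For each $Q$, the formula
$$\textstyle\bigwedge_j\mathrm{Rig}(q_j)\to\mathrm{Rig}([Q](\bar q))\tag{5}$$
has a proof of size polynomial in that of $Q$.

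Proceed through the subformulas of $Q$, regarding each as a connective in all variables of $Q$. Fixed schemata show that $\mathrm{Rig}$ is preserved by $\neg$, $\vee$ and provable equivalence. For a subformula $\exists q_j\,Q'$, apply (Sub) to the line for $Q'$, once with $\top$ and once with $\bot$ for $q_j$. The disjunction of these two instances of $[Q']$ is tautologically equivalent to $[\exists q_j\,Q'](\bar q)$. Universal quantifiers are dual. Finally substitute $\bot$ for the variables not free in $Q$.

*Step 4: describing a world that maximises $h$.* Let $\bar\psi$ list $\Sigma$. Let $a_1,\dots,a_r$ list the formulas for the bits of $h(\bar\psi)$, most significant first, followed by $\bar\psi$. Define
$$\eta_0:=\top,\qquad z_j:=\Diamond(\eta_{j-1}\wedge a_j),\qquad\eta_j:=\eta_{j-1}\wedge(a_j\leftrightarrow z_j).$$
This adds $O(m)$ distinct subformulas. The formulas
$$\mathrm{Rig}(z_j),\qquad\eta_{j-1}\wedge a_j\to z_j,\qquad\Diamond\eta_{j-1}\to\Diamond\eta_j$$
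are instances of three fixed valid schemata. Split $\bar z$ into its first $m+1$ members $\bar d$ and the remaining members $\bar t$. Writing equality and order of bit lists as Boolean formulas, we derive
$$\Diamond\big(h(\bar\psi)=\bar d\wedge\bar\psi=\bar t\,\big)\qquad\text{and}\qquad h(\bar\psi)\le\bar d.\tag{6}$$

*Step 5: the maximum is zero.* Fix $\delta=\Box_*\chi\in\Sigma$. Let $\mathit{cand}_\delta(\bar t,\bar\psi)$ be the conjunction saying that $\bar\psi$ describes a $\delta$-candidate for $\bar t$. We derive
$$\bar\psi=\bar t\wedge\neg\delta\ \to\ \Diamond\,\mathit{cand}_\delta(\bar t,\bar\psi).\tag{7}$$
Start from $\neg\delta\to\Diamond_*\neg\chi$. Add the conjuncts one at a time, using the valid schemata
$$\begin{aligned}
\mathrm{Rig}(z)\wedge(z\leftrightarrow\Box q)\wedge\Diamond_*p&\to\Diamond_*(p\wedge(z\leftrightarrow\Box q)),\\
\mathrm{Rig}(z)\wedge(z\leftrightarrow\Box_\bullet q)\wedge\Diamond_*p&\to\Diamond_*(p\wedge(z\to q))\qquad(\Box_\bullet\ge\Box_*).
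\end{aligned}$$
Finish with $\Diamond_*p\to\Diamond p$.

By the definition of $\mathit{bad}_\delta$, the formula
$$\mathit{bad}_\delta(\bar t,\bar d)\wedge h(\bar\psi)\le\bar d\ \to\ \neg\mathit{cand}_\delta(\bar t,\bar\psi)$$
is an axiom (A1). Remove the second conjunct by (6). With (Nec) and (5) we get
$$\mathit{bad}_\delta(\bar t,\bar d)\to\Box\neg\mathit{cand}_\delta(\bar t,\bar\psi).$$
Also, $\bar\psi=\bar t$ and $\mathit{bad}_\delta(\bar t,\bar d)$ tautologically imply $\neg\delta$. So (7) yields $\bar\psi=\bar t\to\neg\mathit{bad}_\delta(\bar t,\bar d)$, for every $\delta$.

Coherence of $\bar\psi$ is a conjunction of axioms. By (4), tautological reasoning now gives
$$h(\bar\psi)=\bar d\wedge\bar\psi=\bar t\ \to\ \bar d=0.$$
The first part of (6) yields $\Diamond(\bar d=0)$, and rigidity yields $\bar d=0$. The second part of (6) then gives $h(\bar\psi)=0$. Since every survivor contains $\varphi'$, the implication $h(\bar\psi)=0\to\varphi'$ is an axiom (A1). This proves $\varphi'$.

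The size of the whole proof is polynomial in $m$ and in the sizes of the connectives from Step 2. It is therefore $g$-bounded. ∎

**Theorem 1 (Speed-up and space).** *For every nondecreasing $g$ with $g(n)\geq n$, the following are equivalent.*

1. *Every language in EXPTIME is decidable in $g$-bounded space.*
2. *For some $k$, the valid DDL formulas of length $n$ have $\mathsf M_k$-proofs of $g$-bounded size.*
3. *For some $k$, the DDL formulas with HOL proofs of length $n$ have $\mathsf M_k$-proofs of $g$-bounded size.*

*In particular, the embedding has superpolynomial speed-up over every monadic calculus iff PSPACE ≠ EXPTIME.*

*Proof.* (1 ⇒ 2) This is Lemma 6.

(2 ⇒ 3) A formula with an HOL proof of length $n$ is valid and has length at most $n$.

(3 ⇒ 1) Let $L\in\mathrm{EXPTIME}$. By Lemma 4, the formulas $G_w$ have $\mathsf M_k$-proofs of size $g$-bounded in $|w|$. On input $w$, find one by checking all candidates in order of size, reusing space. Apply Lemma 5 with $\theta=\mathit{Play}$, $\alpha_0=\mathit{start}\wedge\neg b$ and $\alpha_1=\mathit{start}\wedge b$. By Lemma 3, the index returned is 0 iff $w\in L$. The space used is polynomial in $|w|$ and the size of the proof found. ∎

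**Corollary 1.** *Let $L$ be EXPTIME-complete. The formulas $G_w$ have HOL proofs of polynomial length. Fix any Hilbert system with abbreviations and substitution, any labelled calculus, or any $\mathsf M_k$.*

1. *If PSPACE ≠ EXPTIME, the $G_w$ do not have proofs of polynomial size in it.*
2. *If, for some $\varepsilon>0$, $L$ is not decidable in space $O(2^{n^\varepsilon})$, then infinitely many $G_w$ require size greater than $2^{|w|^{\varepsilon/2}}$ in it.*

*Proof.* Combine Lemmas 2 and 4 with the algorithm in the last proof. ∎

Lemma 5 uses the soundness of the calculus only for plain models. So Corollary 1 remains true under any other conditions on $ob$ that the empty function satisfies. This includes the revised conditions of Carmo and Jones [7].

Removing the assumption would be difficult even for extended Frege systems. Suppose that $\mathrm{EXPTIME}\subseteq\mathrm{P/poly}$. Then Steps 2–5 can use small circuits in place of the connectives $[Q]$, with (5) proved gate by gate. If classical extended Frege is also polynomially bounded, all the tautologies used have short proofs. One Hilbert system with abbreviations then has short proofs of all valid alethic formulas. An unconditional form of Corollary 1(1) would have to refute one of these two suppositions.

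### 4.4 The Cost of Translating Proofs

If one asks for an algorithm that translates proofs, no complexity assumption is needed. Let $\mathrm{HOL}^{\mathbb N}$ be HOL with an additional type of natural numbers, the usual arithmetical operations and the Peano axioms. Theorem 1 holds for it with the same proof.

Strings are coded by binary numerals. We use the standard fact that a polynomial-time computation on a given input has an arithmetical verification constructible in polynomial time (see [20]).

In $\mathrm{HOL}^{\mathbb N}$, define the truth of a coded DDL formula by recursion, relative to a valuation and a world. Let $\mathrm{Valid}(z)$ say that the formula with code $z$ is true under all valuations at all worlds. Consider a calculus $\mathsf C$ whose proof relation $\mathrm{Prf}_{\mathsf C}$ is decidable in polynomial time. It is *provably sound* if $\mathrm{HOL}^{\mathbb N}$ derives from AX that
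$$\forall y\,\forall z\,(\mathrm{Prf}_{\mathsf C}(y,z)\to\mathrm{Valid}(z)).$$

Every Hilbert system, with abbreviations and substitution, is provably sound once rules that are never applicable are discarded. The finitely many formulas $\Box\theta\to\varphi$ from Lemma 2 have HOL proofs by faithfulness, and induction on lines does the rest.

Another example is a usual first-order calculus with cut, applied to the first-order readings of alethic formulas, with the axioms for $av$ and $pv$. Its soundness follows from Tarski's truth definition over the type $i$.

**Theorem 2 (No fast translation).** *For every provably sound calculus $\mathsf C$ there is $\varepsilon>0$ with the following property. Any algorithm that converts $\mathrm{HOL}^{\mathbb N}$ proofs of alethic formulas into $\mathsf C$-proofs of the same formulas takes more than $2^{\ell^\varepsilon}$ steps on infinitely many proofs, where $\ell$ is the length of the proof.*

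*Proof.* The language
$$U=\{\langle D,x\rangle:\text{machine }D\text{ accepts }\langle D,x\rangle\text{ within }2^{|x|}\text{ steps}\}$$
is in EXPTIME. Apply Section 4.1 to $U$, and put
$$R(w):=\neg(\Box\mathit{Play}\wedge\Diamond(\mathit{start}\wedge b)).$$
By Lemma 3, $R(w)$ is valid iff $w\notin U$. The correctness of the game and the first part of Lemma 3 are elementary inductions. Carrying them out in $\mathrm{HOL}^{\mathbb N}$ gives one fixed proof of
$$\forall w\,(w\notin U\to\mathrm{Valid}(R(w))).\tag{8}$$

Let $D$ be the following machine. On an input $w=\langle D',\langle E,1^n\rangle\rangle$, it runs the machine $E$ on $w$. It accepts iff $E$ halts with a $\mathsf C$-proof of $R(w)$. It rejects inputs of any other form. Then $\mathrm{HOL}^{\mathbb N}$ proves
$$\forall x\ \mathrm{Valid}(R(\langle D,x\rangle)).\tag{9}$$
Indeed, if $\langle D,x\rangle\notin U$, then (8) applies. Otherwise $D$ has found a $\mathsf C$-proof, and provable soundness applies.

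From $x$ we can now construct in polynomial time an $\mathrm{HOL}^{\mathbb N}$ proof $\pi_x$ of $R(\langle D,x\rangle)$. Instantiate the fixed proof of (9), and verify the computation of $R$. Choose the valuation that sends the code of each atom of this formula to its constant. Then unfold the truth definition once per subformula.

Fix $c$ such that $\pi_x$ has length at most $|x|^c$ for all long $x$. By soundness of $\mathrm{HOL}^{\mathbb N}$, every $R(\langle D,x\rangle)$ is valid. Hence
$$\langle D,x\rangle\notin U\quad\text{for all }x.\tag{10}$$

Let $F$ be a translation algorithm, and let $E$ be a machine that outputs $F(\pi_x)$ on input $\langle D,x\rangle$. Put $x=\langle E,1^n\rangle$, and let $t_n$ be the running time of $F$ on $\pi_x$. Then $D$ accepts $\langle D,x\rangle$ in time polynomial in $n+t_n$. By (10), this time exceeds $2^{|x|}$. So $t_n\ge2^{\Omega(n)}$, while $\pi_x$ has length $O(n^c)$. Any $\varepsilon<1/c$ proves the theorem. ∎

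## 5 Conclusion

Unless PSPACE = EXPTIME, the embedding of DDL in HOL has superpolynomial speed-up over all the Hilbert systems, labelled calculi and monadic calculi of Section 3. For the monadic calculi the assumption is necessary. With natural numbers available in HOL, fast translation into an efficiently checkable, provably sound calculus is impossible outright.

Three questions remain. First, the proofs in Lemma 4 use little of HOL, and we do not know whether HOL proofs of alethic formulas can be superpolynomially shorter than first-order proofs with cut. Theorem 2 only bounds the time needed to translate them. Second, Lemma 5 yields no lower bound for logics already in PSPACE, such as standard deontic logic. Third, a prover gains from Lemma 4 only if it finds lemmas such as $\mathrm{Max}_j$ and instantiations such as (2). The formulas $G_w$ provide a scalable test of that ability.
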